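\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\onevec}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
\textsc{\Large\textbf{Ideal and Mengerian matrices\\ without a claw minor}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\begin{abstract}
We study set covering for $0,1$ matrices without a claw minor. This class contains the circulant matrices $C_n^k$, the edge cover matrices of all graphs and the node cover matrices of claw-free graphs. We determine its minimally nonideal members: they are the circulants found by Cornu\'ejols and Novick, the blockers of odd holes, and four further matrices. We also prove that an ideal matrix in the class has a half-integral optimal dual solution for every nonnegative integer cost vector, and that it has the max-flow min-cut property if and only if it has no $Q_6$ minor. In particular, the Conforti--Cornu\'ejols conjecture holds for matrices without a claw minor.
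\end{abstract}

\section{Introduction}

Given a $0,1$ matrix $A$ with column set $V$ and a vector $w\in\Z_+^V$, the \emph{set covering problem} asks for
$$
\tau(w):=\min\{w^Tx: Ax\geq\onevec,\ x\in\{0,1\}^V\}.
$$
The matrix is \emph{ideal} if the polyhedron
$$
Q(A):=\{x\in\R_+^V: Ax\geq\onevec\}
$$
is integral. The feasible solutions of the dual linear program, that is, the vectors $\lambda\geq0$ with $\lambda^TA\leq w^T$, are called \emph{packings}, and the value of $\lambda$ is $\onevec^T\lambda$. The matrix is \emph{Mengerian}, or has the max-flow min-cut property, if for every $w\in\Z_+^V$ there is an integral packing of value $\tau(w)$. Mengerian matrices are ideal, and both properties are inherited by minors \cite{Cor,Sch}.

Cornu\'ejols and Novick \cite{CN} determined the minimally nonideal matrices among the circulants $C_n^k$. They conjectured that every large minimally nonideal matrix is a degenerate projective plane or has the same core as an odd hole or its blocker, but this was disproved by Wang \cite{Wang}. For the second property, Seymour \cite{Sey} showed that a binary clutter is Mengerian if and only if it has no minor $Q_6$, the node-edge incidence matrix of $K_4$. Conforti and Cornu\'ejols \cite{CC} conjectured that any matrix is Mengerian provided that it has the \emph{packing property}: all its minors have an integral packing of value $\tau(\onevec)$ for unit costs. Besides the binary case, this is known when every row meets every minimal cover at most twice \cite{CGM}. Seymour also conjectured that ideal matrices always have $\frac14$-integral optimal packings (see \cite[Section 79.3e]{Sch}).

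Our starting point is the work of Tolomei and Torres \cite{TT}, who derived valid inequalities for the set covering polyhedron of $C_n^k$ from its circulant minors (see also \cite{BNTT}), and proposed to look for analogies with set packing. In set packing, circulant matrices are part of the theory of claw-free graphs \cite{EOSV}. An early result of that theory is the strong perfect graph theorem for claw-free graphs, proved by Parthasarathy and Ravindra \cite{PR} and connected to circulants by Giles, Trotter and Tucker \cite{GTT}. We prove a counterpart of this result for set covering.

The \emph{claw} is the edge-node incidence matrix of the star $K_{1,3}$,
$$
\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix}.
$$
The matrices without a claw minor include all matrices whose rows are circular intervals, the node-edge incidence matrices of all graphs, and the edge-node incidence matrices of claw-free graphs. They are exactly the circuit matrices of the $2$-extendible independence systems of Mestre \cite{Mes}, among which are $b$-matchings and intersections of two matroids.

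For this class we answer the questions above completely. We list its minimally nonideal members (Theorem~\ref{th:mni}). Apart from the blockers of odd holes and four small matrices, they are circulants. We then show that its ideal members have half-integral optimal packings (Theorem~\ref{th:half}), and that they are Mengerian exactly when they have no $Q_6$ minor (Theorem~\ref{th:q6}). Thus the conjectures of Conforti and Cornu\'ejols and of Seymour hold for matrices without a claw minor.

Section~\ref{sec:prelim} contains the notation and the exchange properties used throughout. Minimally nonideal matrices are treated in Section~\ref{sec:mni}, half-integral packings in Section~\ref{sec:half}, and the max-flow min-cut property in Section~\ref{sec:q6}. Section~\ref{sec:concl} closes with some open questions.

\section{Notation, definitions and preliminary results}
\label{sec:prelim}

We identify each row of $A$ with a subset of $V$, and assume that no row is empty or contains another row. We write $\chi^X$ for the incidence vector of $X$, $e^j$ for a canonical vector, and $X+j$, $X-j$ for $X\cup\{j\}$, $X\setminus\{j\}$. The notation $A\approx A'$ means equality up to permutations of rows and columns.

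A \emph{cover} is a set of columns meeting every row. The rows of the \emph{blocker} $b(A)$ are the minimal covers, and $b(b(A))=A$. For disjoint $D,N\subseteq V$, the \emph{minor} $A\backslash D/N$ is obtained by removing the rows that meet $D$, then the columns in $D\cup N$, and then all dominating rows. Its covers are the sets $X\subseteq V\setminus(D\cup N)$ such that $X\cup D$ is a cover of $A$. We say that $D$ is \emph{deleted} and $N$ is \emph{contracted}. Unlike in \cite{TT}, both operations are allowed.

A nonideal matrix is \emph{minimally nonideal} (mni) if its proper minors are ideal. Examples are the line-point incidence matrix $F_7$ of the Fano plane, and the degenerate projective planes $J_t$, $t\geq2$, with rows $\{1,\dots,t\}$ and $\{0,1\},\dots,\{0,t\}$. The \emph{circulant} $C_n^k$ has as rows the $n$ intervals of $k$ consecutive elements of $\Z_n$. For odd $n$, $C_n^2$ is an \emph{odd hole}.

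\begin{theorem}[\cite{CN}]\label{th:CN}
The mni circulants are the odd holes and
$$C_5^3,\ C_8^3,\ C_{11}^3,\ C_{14}^3,\ C_{17}^3,\ C_7^4,\ C_{11}^4,\ C_9^5,\ C_{11}^6,\ C_{13}^7.$$
\end{theorem}

\begin{theorem}[Lehman \cite{Leh}; see \cite{Cor}]\label{th:Leh}
The blocker of an mni matrix is mni. An mni matrix with $n$ columns, not isomorphic to any $J_t$, has exactly $n$ rows of minimum size $r$ and exactly $n$ covers of minimum size $s$. They can be arranged as the rows of matrices $\bar A$ and $B$, with all column sums equal to $r$ and $s$ respectively, such that
$$
\bar AB^T=B^T\bar A=\onevec\onevec^T+dI,\qquad d=rs-n\geq1 .
$$
\end{theorem}

The matrix $\bar A$ is called the \emph{core}. Note that $\bar A$ and $B$ are nonsingular and that $r,s\geq d+1$.

Let $Y$ be a cover and $j\in Y$. A row $R$ is \emph{private} to $j$ in $Y$ if $R\cap Y=\{j\}$. A \emph{substitute} for $j$ in $Y$ is a minimal set $K$ such that $(Y-j)\cup K$ is a cover. The private rows and the substitutes are the rows and the minimal covers of $A\backslash(Y-j)$, which gives the following.

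\begin{remark}\label{rem:sub}
Every cover of $A$ contains a substitute for $j$ in $Y$. Every set that meets all substitutes contains a private row. Every column of a private row belongs to a substitute.
\end{remark}

\begin{lemma}\label{lem:two}
A matrix has no claw minor if and only if all substitutes have at most two columns.
\end{lemma}

\begin{proof}
Let $K$ be a substitute for $j$ in $Y$ containing three columns $a,b,c$. Then $j\notin K$. Delete $Y-j$ and $K\setminus\{a,b,c\}$, and contract all columns outside $Y\cup K$. The resulting minor has minimal covers $\{j\}$ and $\{a,b,c\}$, so it is the claw. Conversely, if $A\backslash D/N$ is a claw with centre $j$, its three leaves form a substitute for $j$ in $D+j$.
\end{proof}

Stated for the complements of covers, this condition is $2$-extendibility. It holds whenever, among any three rows with a common column, one is contained in the union of the other two. This applies to node-edge incidence matrices, and to matrices whose rows are circular intervals, such as $C_n^k$. It also holds for the edge-node incidence matrix of a claw-free graph, where a substitute other than $\{j\}$ is a stable set of neighbours of $j$. We use Remark~\ref{rem:sub} and Lemma~\ref{lem:two} freely from now on.

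For $X,Y\subseteq V$, let $H(X,Y)$ be the bipartite graph on $X\triangle Y$ in which $p\in X\setminus Y$ and $q\in Y\setminus X$ are adjacent if some row $R$ satisfies $R\cap X=\{p\}$ and $R\cap Y=\{q\}$. This is the joint saturation graph of Aguilera, Katz and Tolomei \cite{AKT}, who proved the degree bound below for row circular matrices.

\begin{lemma}\label{lem:sat}
Let $X,Y$ be covers of a matrix $A$ without a claw minor. Then all degrees in $H(X,Y)$ are at most two. If $\chi^X$ and $\chi^Y$ are adjacent vertices of $Q(A)$, then $H(X,Y)$ is connected.
\end{lemma}

\begin{proof}
For $p\in X\setminus Y$, a substitute for $p$ in $X$ that is contained in $Y$ contains all neighbours of $p$. The first statement follows by symmetry. If $U$ is a component, moving in the direction $\chi^{U\cap X}-\chi^{U\cap Y}$ preserves all constraints that hold with equality at $\frac12(\chi^X+\chi^Y)$. For adjacent vertices this direction must be parallel to $\chi^X-\chi^Y$, so $U=X\triangle Y$.
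\end{proof}

\begin{lemma}\label{lem:mid}
Let $Y$ be a cover and let $X\subseteq V$ be such that $A\backslash(X\cap Y)$ is ideal. Suppose that every row disjoint from $X$ contains at least two columns of $Y$, and that $Y\setminus X$ lies in one component of $H(X,Y)$. Then $X$ is a cover.
\end{lemma}

\begin{proof}
We may assume that there is some $q\in Y\setminus X$. The point $\frac12\chi^{X\triangle Y}$ lies in $Q(A\backslash(X\cap Y))$, so it dominates a convex combination of covers of this minor. Each of these covers lies in $X\triangle Y$ and contains exactly one end of every edge of $H(X,Y)$. One of them omits $q$. It therefore omits all of $Y\setminus X$, and is contained in $X$.
\end{proof}

\section{Minimally nonideal matrices}
\label{sec:mni}

In the next three lemmas, $A$ is an mni matrix without a claw minor and is not isomorphic to any $J_t$. We use the notation of Theorem~\ref{th:Leh}, and write $R_l$ and $B_l$ for the $l$-th rows of $\bar A$ and $B$. The graph $\Gamma$ in the first proof plays the role of the critical edges of a minimally imperfect graph \cite{Seb}.

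\begin{lemma}\label{lem:core}
If $s\geq3$, then either $A\approx F_7$, or $d=1$ and $\bar A\approx C_n^r$.
\end{lemma}

\begin{proof}
For a column $j$, put $I_j:=\{l:j\in R_l\}$ and $L_j:=\{l:j\notin R_l\cup B_l\}$. By Theorem~\ref{th:Leh}, among the covers $B_l$ with $l\in I_j$, exactly $d+1$ contain $j$ and exactly one contains any other given column. In particular,
$$|L_j|=n-r-s+d+1=(r-1)(s-1).$$

For $l\in L_j$, the nonempty sets $I_c\cap I_j$ with $c\in B_l$ partition $I_j$. There are at least two parts, since the columns of $\bar A$ are distinct and have equal sums. Suppose there are at least three. For each of the $s$ indices $h$ with $j\in B_h$, the rows indexed by $I_j-h$ are private to $j$ in $B_h$, so two columns of $B_l$ cover them. Thus there are exactly three parts, and $\{h\}$ is one of them for each such $h$. This gives $r=s=d+1=3$, so $\bar A=B\approx F_7$. Since a set meeting all lines of the Fano plane contains a line, $A\approx F_7$.

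Assume now that there are always exactly two parts. Call $c\neq j$ a neighbour of $j$ if $I_c\cap I_j\neq\emptyset$. A neighbour $c$ lies in $s-1$ covers $B_l$ with $l\notin I_j$. Such a cover meets each row indexed by $I_j$ once, so it omits $j$ and $l\in L_j$. By double counting, $j$ has $2(r-1)$ neighbours. Their sets $I_c\cap I_j$ form a family closed under complementation in $I_j$. The $r$ rows indexed by $I_j$ are linearly independent, so this family has at least $r-1$ complementary pairs. Hence the $2(r-1)$ sets are distinct.

Let $c,c'$ be neighbours with complementary sets. They lie in the same covers indexed by $L_j$, so $B(e^c-e^{c'})=e^l-e^{l'}$ for some $l,l'\in I_j$. Multiplying by $\bar A^T$ gives
\begin{equation}\label{eq:crit}
d\,(e^c-e^{c'})=\chi^{R_l}-\chi^{R_{l'}},
\end{equation}
and so $d=1$. Let $\Gamma$ be the graph on the row indices in which $l,l'$ are adjacent if $|R_l\cap R_{l'}|=r-1$. Each complementary pair gives an edge of $\Gamma$ inside $I_j$. Conversely, an edge $ll'$ inside $I_j$ satisfies \eqref{eq:crit} for two neighbours $c,c'$ of $j$. Then $B(e^c-e^{c'})=e^l-e^{l'}$, so $c,c'$ lie in the same covers indexed by $L_j$ and are complementary. The $r-1$ vectors $e^c-e^{c'}$ are linearly independent, and hence so are the vectors $e^l-e^{l'}$. Therefore $I_j$ induces a tree in $\Gamma$.

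Each edge of $\Gamma$ lies in $r-1$ of the sets $I_j$, so $\Gamma$ has $n$ edges. No node is isolated. If $l'$ were the only neighbour of $l$, every $I_j$ containing $l$ would contain $l'$, and then $R_l\subseteq R_{l'}$. Thus $\Gamma$ is $2$-regular and each $I_j$ is a path.

Consider a cycle of $\Gamma$, of length $m$. Counting the incidences of $B_l$ with its rows shows that $r$ divides $m+1$ if $l$ is on the cycle, and that $r$ divides $m$ if $l$ is not. So $\Gamma$ is a single cycle. The $n$ distinct sets $I_j$ are all its paths with $r$ nodes, and $\bar A\approx C_n^r$.
\end{proof}

Next we exclude rows outside the core.

\begin{lemma}\label{lem:extra}
If $s\geq3$, $d=1$ and $\bar A=C_n^r$, then $A=\bar A$.
\end{lemma}

\begin{proof}
We have $n=sr-1$. The core has exactly $n$ covers of size $s$, each with one gap $r-1$ between consecutive elements and all other gaps $r$. These must be the $B_l$, so they are covers of $A$. For each column $j$, choose one of them, $Y_j$, containing $j-r$, $j$ and $j+r$. The core rows inside the open interval $(j-r,j+r)$ have only $j$ in common. Hence all substitutes for $j$ in $Y_j$ lie in this interval, and so do all rows private to $j$ in $Y_j$.

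We first show that
\begin{equation}\label{eq:short}
\mbox{every row inside an interval of $2r-1$ columns is a core row.}
\end{equation}
Let $a\in R\subseteq[a,a+2r-2]$, and suppose that some $j\in[a+1,a+r-1]$ is not in $R$. As $Y_j\cap R\subseteq\{j,j+r\}$, we get $j+r\in R$ and $j\leq a+r-2$. Then $R$ is private to $j+r$ in $Y_{j+r}$, so it lies in $(j,j+2r)$. This interval does not contain $a$, because $n\geq3r-1$. The contradiction shows that $R\supseteq[a,a+r-1]$, and \eqref{eq:short} follows.

If $A\neq\bar A$, some cover of $\bar A$ is not a cover of $A$. Let $Z$ be a smallest one. It is a minimal cover of $\bar A$, and $|Z|\geq s+1$. List its elements periodically as $z_0<z_1<\cdots$, with $z_{i+|Z|}=z_i+n$. Then
$$z_{i+1}-z_i\leq r<z_{i+2}-z_i,$$
and we may assume that $z_1-z_0<r$. Put $t_i:=z_0+ir$, and let $m\geq1$ be the least index with $z_{m+1}\leq t_m$. We have $2\leq m\leq s$ and
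$$z_0<z_1<t_1<z_2<\dots<t_{m-1}<z_m<z_{m+1}\leq t_m.$$
The set $Y:=(Z\setminus\{z_1,\dots,z_m\})\cup\{t_1,\dots,t_{m-1}\}$ covers $\bar A$ and is smaller than $Z$, so it covers $A$.

Fix $1\leq i\leq m-1$, and let $u<t_i<v$ be consecutive elements of $Y$. By \eqref{eq:short}, the columns outside $(u,v)$ together with $z_i$ and $z_{i+1}$ form a cover of $A$. This cover contains a substitute for $t_i$ in $Y$. Since $z_{i+1}-u>r$ and $v-z_i>r$, the substitute contains both $z_i$ and $z_{i+1}$, and hence nothing else. So no row disjoint from $Z$ is private to $t_i$ in $Y$. Every row disjoint from $Z$ therefore contains at least two columns of $Y$.

For $1\leq i\leq m-2$, the rows $[t_i,t_{i+1}-1]$ and $[t_i+1,t_{i+1}]$ join $t_i$ and $t_{i+1}$ to $z_{i+1}$ in $H(Z,Y)$. Also, $A\backslash(Z\cap Y)$ is ideal, because $z_0\in Z\cap Y$. By Lemma~\ref{lem:mid}, $Z$ is a cover of $A$, a contradiction.
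\end{proof}

Let $E_1$ be obtained from $C_9^2$ by adding the row $\{0,3,6\}$, and let $E_2$ be obtained from $E_1$ by adding the row $\{1,4,7\}$.

\begin{lemma}\label{lem:s2}
If $s=2$, then $A$ is isomorphic to a circulant, the blocker of an odd hole, $b(E_1)$ or $b(E_2)$.
\end{lemma}

\begin{proof}
Here $d=1$, and the $B_l$ are the edges of a $2$-regular graph. Each $R_l$ contains both ends of $B_l$ and exactly one end of every other edge. So the cycle containing $B_l$ is the only odd one, for every $l$, and the graph is a single odd cycle. Label the columns by $\Z_n$ along this cycle. The core rows are the complements of the sets $\{i,i+2,\dots,i+n-3\}$, so $\bar A\approx C_n^r$.

Let $Y$ be a minimal cover containing no edge, and let $i\in Y$. Since $Y$ contains a substitute for $i+1$ in $\{i,i+1\}$, we have $|Y|\leq3$. If only one gap of $Y$ were odd, $Y$ would miss a core row. Hence $Y$ is an \emph{odd triple}: it has three gaps, each odd and at least $3$. The same argument applies to the minimal covers of the circulant $\bar A$. Thus $A=b(C_n^2)$ if no odd triple is a cover, and $A=\bar A$ if all of them are.

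Suppose that an odd triple $\{a,b,c\}$ is a cover, and that the gap from $a$ to the next element $b$ is at least $5$. The triple contains a substitute for $a+3$ in $\{a+2,a+3\}$. The resulting cover contains no edge, so it is an odd triple, and it can only be $\{a+2,b,c\}$. The same holds in the other direction around the cycle. Such moves are reversible and take every odd triple to one of the form $\{i,i+3,i+6\}$. For $n\geq11$ they also shift the latter by $2$, so they connect all odd triples. For $n<9$ there is no odd triple. For $n=9$ there are three, and the remaining possibilities are $b(E_1)$ and $b(E_2)$.
\end{proof}

\begin{theorem}\label{th:mni}
Up to isomorphism, the mni matrices without a claw minor are the circulants of Theorem~\ref{th:CN}, the blockers of odd holes, and
$$J_3,\quad F_7,\quad b(E_1),\quad b(E_2).$$
A matrix without a claw minor is ideal if and only if it has none of these as a minor.
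\end{theorem}

\begin{proof}
We have $J_2\approx C_3^2$, and for $t\geq4$ deleting the columns $4,\dots,t$ of $J_t$ gives the claw. By Lemmas~\ref{lem:core}--\ref{lem:s2}, every mni matrix without a claw minor is in the list.

Conversely, no listed matrix has a claw minor. This is clear for $J_3$ and was noted for circulants. In the other cases, a minimal cover $X$ has either two or three columns. If it has three, $Y$ is a minimal cover and $j\in Y\setminus X$, then some column of $Y-j$ lies in $X$ or forms a cover with a column of $X$. So no substitute has three columns.

It remains to check that $E\in\{E_1,E_2\}$ is mni. Contracting a column leaves two singleton rows and the edges of a bipartite graph, which is an ideal matrix. Hence fractional vertices of $Q(E)$ are positive. At such a vertex, at most one triple holds with equality, since the union of two triples consists of three disjoint edges. So at least eight edges hold with equality, and the entries alternate between $\alpha$ and $1-\alpha$ along a Hamiltonian path. Then no triple holds with equality, and the vertex is $\frac12\onevec$. Every vertex of $Q(E\backslash j)$ is the projection of a vertex of $Q(E)$. The projection of $\frac12\onevec$ satisfies only seven constraints with equality, so it is not a vertex, and $E\backslash j$ is ideal.
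\end{proof}

\section{Half-integral packings}
\label{sec:half}

Let $A$ be an ideal matrix without a claw minor. We build packings one row at a time, as is usual for this purpose (see, e.g., \cite{CGM}). A row $R$ is \emph{removable} for $w$ if $\chi^R\leq w$ and $\tau(w-\chi^R)=\tau(w)-1$. The second condition says that
\begin{equation}\label{eq:rem}
|X\cap R|-1\leq w(X)-\tau(w)\quad\mbox{for every cover }X.
\end{equation}
Call $w$ \emph{reduced} if no row is removable and $\tau(w-e^j)<\tau(w)$ whenever $w_j>0$.

\begin{remark}\label{rem:red}
Every $w\in\Z_+^V$ can be turned into a reduced vector $w'$ by subtracting removable rows and by decreasing entries without changing $\tau$. An optimal packing for $w'$, together with the subtracted rows, is an optimal packing for $w$. Deleting the columns with $w'_j=0$ changes neither $\tau(w')$ nor the packings, and leaves a positive reduced vector.
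\end{remark}

In the next four lemmas, $w$ is positive and reduced, and $\tau:=\tau(w)$. A cover of cost $\tau$ is \emph{optimal}. Every column lies in an optimal cover. A row is \emph{tight} if every optimal cover meets it exactly once, and $T_c$ denotes the set of tight rows containing the column $c$. By idealness and strict complementary slackness, there is a packing $\lambda$ of value $\tau$ whose support is the set of tight rows. It satisfies $\lambda(T_c)=w_c$ for all $c$, so
\begin{equation}\label{eq:exc}
w(X)-\tau=\sum_R\lambda_R\,(|X\cap R|-1)\quad\mbox{for every cover }X.
\end{equation}
The rows of $T_c$ are private to $c$ in any optimal cover containing $c$. Hence, for every column $c$,
\begin{equation}\label{eq:two}
\mbox{every cover has columns $a,b$, possibly equal, with }T_c\subseteq T_a\cup T_b.
\end{equation}

Fix a column $j$ and an optimal cover $Y$ containing it. Substitutes will be substitutes for $j$ in $Y$. The \emph{trace} of a column $c$ is $T_c\cap T_j$, and we put $\ell(c):=\lambda(T_c\cap T_j)$ and $\ell(X):=\sum_{c\in X}\ell(c)$. A column is \emph{heavy} if $\ell(c)>w_j/2$ and \emph{balanced} if $\ell(c)=w_j/2$. A \emph{selector} is a set consisting of all heavy and some balanced columns, which meets every substitute and meets every optimal cover exactly once. A selector contains a row private to $j$ in $Y$, and this row is tight.

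The main step is to obtain a row by a majority vote among the rows of $T_j$.

\begin{lemma}\label{lem:maj}
For $R_0\in T_j$, the set $S(R_0)$ of all heavy columns and all balanced columns of $R_0$ is a selector. Moreover, $w_j=1$.
\end{lemma}

\begin{proof}
Write $S:=S(R_0)$, and let $K$ be a substitute. The traces of its columns cover $T_j$, so $\ell(K)\geq w_j$. If $K$ has no heavy column, it consists of two balanced columns with complementary traces, exactly one of which lies in $R_0$. Thus $K$ meets $S$, and $|K\cap S|=2$ implies $\ell(K)>w_j$.

Let $X$ be a cover and $K\subseteq X$ a substitute. Keeping only the rows of $T_j$ in \eqref{eq:exc} gives
$$
w(X)-\tau\ \geq\ \ell(X)-w_j\ \geq\ \ell(K)-w_j+\frac{w_j}{2}\,|(X\setminus K)\cap S|.
$$
For optimal $X$ this forces $|X\cap S|=1$, so $S$ is a selector.

Suppose that $w_j\geq2$. If $|K\cap S|=1$, we get $w(X)-\tau\geq|X\cap S|-1$. If $|K\cap S|=2$, we get $w(X)-\tau>|X\cap S|-2$, and the same bound follows by integrality. By \eqref{eq:rem}, a row contained in $S$ is removable, a contradiction.
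\end{proof}

As $j$ was arbitrary, $w=\onevec$. We put $F_c:=T_c\setminus T_j$.

\begin{lemma}\label{lem:triple}
Every selector contains distinct balanced columns $a,b$ with intersecting traces, for which there is a cover $X\supseteq\{j,a,b\}$ such that
\begin{enumerate}
\item[(i)] all other columns of $X$ have empty trace, and
\item[(ii)] $X$ meets every tight row outside $T_j$ exactly once.
\end{enumerate}
In particular, $F_a\cap F_b=\emptyset$.
\end{lemma}

\begin{proof}
Let $R\in T_j$ be contained in the selector. Since $R$ is not removable, $\chi^Y$ does not minimize $x(V\setminus R)$ over $Q(A)$. So there is an adjacent vertex $\chi^X$ with $|X\setminus R|\leq\tau-2$. By Lemma~\ref{lem:sat}, $H(X,Y)$ is a path or a cycle, and so $|X|\leq\tau+1$. As $R$ is tight, $X$ is not optimal. Hence $|X|=\tau+1$, $|X\cap R|\geq3$, and $H(X,Y)$ is a path
$$p_1,q_1,p_2,\dots,q_{m-1},p_m\qquad(p_i\in X,\ q_i\in Y).$$
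Either $j\in X$ and at least two $p_i$ lie in $R$, or $j$ is on the path and at least three do. In both cases there are $g<h$ with $p_g,p_h\in R$ and $j\notin\{q_g,\dots,q_{h-1}\}$.

The path can be shortened at either end. Indeed, put $X':=X-p_1+q_1$. A row disjoint from $X'$ meets $X$ only in $p_1$. It contains at least two columns of $Y$, since $q_1$ is the only neighbour of $p_1$. The path from $p_2$ to $p_m$ persists in $H(X',Y)$, so $X'$ is a cover by Lemma~\ref{lem:mid}. There are no further edges in $H(X',Y)$, because each remaining $q_i$ already has degree two.

Repeating this step, we obtain a cover $X$ of size $\tau+1$ containing $j$, $a:=p_g$ and $b:=p_h$. By \eqref{eq:exc},
$$1\geq\ell(X)-1\geq\ell(a)+\ell(b)\geq1.$$
Equality holds throughout. Since $\lambda$ is positive on all tight rows, this gives (i) and (ii), and shows that $a$ and $b$ are balanced. Both traces contain $R$.\end{proof}

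Let $c$ be a column with $0<\ell(c)<1$. By \eqref{eq:two}, an optimal cover containing $c$ has exactly one other column with nonempty trace. We call it a \emph{partner} of $c$ and denote it by $\bar c$. The sets $T_c$ and $T_{\bar c}$ are disjoint, and their traces partition $T_j$. If $c$ is balanced, this partition is called a \emph{halving} of $T_j$. We say that $c$ \emph{separates} a set of tight rows if it lies in some but not all of them. Applying \eqref{eq:two} to the same optimal cover shows that, for any column $f$,
\begin{equation}\label{eq:sep}
\mbox{if $c$ separates the trace of $f$, then }T_f\subseteq T_c\cup T_{\bar c}.
\end{equation}

\begin{lemma}\label{lem:halving}
The set $T_j$ has exactly one halving.
\end{lemma}

\begin{proof}
Take $a,b,X$ from Lemma~\ref{lem:triple}. The column $a$ gives a halving. Suppose that there is more than one. Balanced columns from different halvings separate each other's traces. By \eqref{eq:sep}, the set $U:=T_c\cup T_{\bar c}$ is then the same for all balanced $c$ and all partners $\bar c$. Both $\{F_c,F_{\bar c}\}$ and $\{F_a,F_b\}$ partition $U\setminus T_j$ into sets of measure $\frac12$.

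If these two partitions differ, each of $F_c,F_{\bar c}$ meets both $F_a$ and $F_b$. Then \eqref{eq:two} and (ii) give $T_c\cup T_{\bar c}\subseteq T_a\cup T_b$. This is impossible, since the traces of $a$ and $b$ have measure $\frac12$ and intersect, so they do not cover $T_j$. Thus each balanced column $c$ is either \emph{left} ($F_c=F_a$) or \emph{right} ($F_c=F_b$), and partners are of opposite kinds.

The set of all heavy and all right columns meets every optimal cover exactly once. It is not a selector, because Lemma~\ref{lem:triple} would give two right columns with disjoint sets $F_c$. So it misses some substitute, which must consist of two left columns $u,v$ with complementary traces. Take a right column $c$ from another halving. The set $T_c$ meets the trace of $u$, the trace of $v$, and $F_b$. No column of the cover $Y-j+u+v$ lies in rows from two of these three sets. This contradicts \eqref{eq:two}.
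\end{proof}

\begin{lemma}\label{lem:graph}
Every column lies in exactly two tight rows, and $\lambda_R=\frac12$ for every tight row $R$. In the multigraph $G$ whose nodes are the tight rows and whose edges are the columns, every node has at least three distinct neighbours.
\end{lemma}

\begin{proof}
Let $\{T,T'\}$ be the halving of $T_j$. Apply Lemma~\ref{lem:triple} to $S(R_0)$ with $R_0\in T$. Both $a$ and $b$ have trace $T$, and $T,T',F_a,F_b$ are disjoint sets of measure $\frac12$.

Suppose that $T$ contains two rows. Some column $c$ separates them. By \eqref{eq:sep} and a comparison of measures,
$$T_c\cup T_{\bar c}=T\cup T'\cup F_a\cup F_b .$$
The cover $X$ meets the rows of $T'$, $F_a$ and $F_b$ only in $j$, $a$ and $b$, respectively. By \eqref{eq:two}, each of $T_c,T_{\bar c}$ misses one of these three sets. So $T_c$ contains one of them and misses another. The third is $T_f\setminus T$ for some $f\in\{j,a,b\}$, and $\lambda(T_c\cap T_f)=\frac12$. Now $c$ defines a halving of $T_f$ that separates $T$, while the other two columns of $\{j,a,b\}$ define a halving with $T$ as a part. This contradicts Lemma~\ref{lem:halving} for the column $f$.

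Hence, for every column, both parts of the halving are single rows. The node in $T$ is adjacent to the three nodes in $T'$, $F_a$ and $F_b$.
\end{proof}

Together with Remark~\ref{rem:red}, this proves the following.

\begin{theorem}\label{th:half}
Let $A$ be an ideal matrix without a claw minor. For every $w\in\Z_+^V$ there is a half-integral packing of value $\tau(w)$.
\end{theorem}

\section{The max-flow min-cut property}
\label{sec:q6}

Let $A$ be an ideal matrix without a claw minor that is not Mengerian, although all its proper minors are. By Remark~\ref{rem:red}, some reduced $w$ has no integral optimal packing. By minimality $w$ is positive, so $w=\onevec$ and Section~\ref{sec:half} applies. The graph $G$ has $2\tau$ nodes, the optimal covers are perfect matchings of $G$, and $A$ does not have $\tau$ disjoint rows. We must still control the rows that are not nodes of $G$.

Call two edges \emph{parallel} if they have the same ends, so that an edge is parallel to itself. We need two observations.

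First, no row lies within the edges spanned by three nodes. Such a row would meet every perfect matching at most once, so it would be a node with at most two neighbours.

Second, let $R$ be private to an edge $j$ in an optimal cover. A substitute either contains an edge parallel to $j$ or consists of one edge at each end of $j$, and it meets $R$. Hence the edges parallel to $j$, together with the edges of $R$ that share an end with $j$, meet all substitutes. They therefore contain a private row, which we call a \emph{localization} of $R$ at $j$.

\begin{lemma}\label{lem:local}
Let $R$ be private to $j=uv$ in an optimal cover. Let $f$ and $g$ be edges at $u$ and $v$, respectively, neither in $R$ nor parallel to $j$. Then every optimal cover containing $f$ contains an edge $g'\neq g$ parallel to $g$.
\end{lemma}

\begin{proof}
Replacing $R$ by a localization at $j$, we may assume that all its edges meet $u$ or $v$. Let $Y_f\ni f$ and $Y_g\ni g$ be optimal covers. Then $R\cap Y_f=\{g'\}$ for an edge $g'=vt$ different from $g$, and $R\cap Y_g=\{f'\}$ for an edge $f'$ at $u$.

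Suppose that $g'$ is not parallel to $g$. A substitute for $g'$ in $Y_f$ that is contained in $Y_g$ consists of $g$ and the edge of $Y_g$ at $t$. It meets $R$, so $f'$ joins $u$ and $t$. Let $R'$ be a localization of $R$ at $g'$. Every edge of $R'$ meets $v$ or is parallel to $f'$, and $g\notin R'$. Thus $R'$ is private to $f'$ in $Y_g$. A localization of $R'$ at $f'$ is spanned by $u,v,t$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:simple}
The graph $G$ is simple.
\end{lemma}

\begin{proof}
Suppose that $c\neq c'$ are parallel. We claim that any two adjacent nodes are matched in some optimal cover avoiding $c$. Take an optimal cover $Y$ that matches them, and assume $c\in Y$. As $\chi^Y$ does not maximize $x_{c'}$ on the optimal face of $Q(A)$, some adjacent optimal cover $X$ contains $c'$. An alternating cycle of length at least four in $X\triangle Y$ would give a cycle of $H(X,Y)$ avoiding $c$, which Lemma~\ref{lem:sat} forbids. So $X$ matches the same pairs as $Y$, proving the claim.

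Since $A/c$ is Mengerian, $A$ has $\tau$ rows $R_1,\dots,R_\tau$, no two of which share a column other than $c$. An optimal cover avoiding $c$ meets each of them exactly once. Fix such a cover. Each $R_i$ is private to one of its edges, and these edges are distinct.

Let $R_i$ be private to $j=uv$. We claim that, at one of the two ends of $j$, all edges not parallel to $j$ belong to $R_i$. Otherwise there are $f,g$ as in Lemma~\ref{lem:local}. Since $u$ has three neighbours, there is an optimal cover avoiding $c$ whose edge $f''$ at $u$ is parallel to neither $j$ nor $f$. Let $g''$ be its edge at $v$. At least one of $f'',g''$ is outside $R_i$. We apply Lemma~\ref{lem:local} with $u$ and $v$ interchanged. If $g''\notin R_i$, this cover contains an edge parallel to $f$. If $f''\notin R_i$, an optimal cover containing $g$ contains edges parallel to both $f$ and $f''$. Both are impossible in a matching.

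Let $u_i$ be the end given by this claim. If $u_i$ and $u_h$ were adjacent, all edges between them would lie in $R_i\cap R_h$, and one of these edges would differ from $c$. So $u_1,\dots,u_\tau$ are $\tau$ disjoint rows of $A$, a contradiction.
\end{proof}

We use the following theorem of Lov\'asz \cite{Lov}. Suppose that every edge of a connected nonbipartite graph lies in a perfect matching. Then the graph has a subgraph $G_0$, obtained from $K_4$ or the triangular prism by replacing edges with paths of odd length, such that the nodes outside $G_0$ have a perfect matching.

\begin{theorem}\label{th:q6}
A matrix without a claw minor is Mengerian if and only if it is ideal and has no $Q_6$ minor. Equivalently, it is Mengerian if and only if it has neither $Q_6$ nor a matrix listed in Theorem~\ref{th:mni} as a minor.
\end{theorem}

\begin{proof}
The conditions are necessary, since $Q_6$ has covering number two and no two disjoint rows. For sufficiency, we show that the matrix $A$ of this section is $Q_6$.

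By Lemmas~\ref{lem:local} and \ref{lem:simple}, a row that some optimal cover meets exactly once contains all edges at a node, and so equals that node. Hence all other rows satisfy $x(R)\geq2$ on the optimal face of $Q(A)$. That face is therefore the whole polytope of fractional perfect matchings of $G$. In particular, this polytope is integral and every perfect matching is an optimal cover.

The graph $G$ is not bipartite, as a colour class would give $\tau$ disjoint rows. Apply Lov\'asz's theorem to a nonbipartite component, and let $M$ be a perfect matching of all nodes of $G$ outside $G_0$. Let $A_0$ be obtained by deleting $M$ and contracting the remaining columns outside $G_0$. Its covering number is half the number of nodes of $G_0$.

Suppose that $A_0$ has that many disjoint rows. A perfect matching of $G_0$ meets each of them once, so they come from nodes of $G_0$. These nodes form a stable set containing half the nodes. As every edge of $G_0$ lies in a perfect matching, $G_0$ would be bipartite, which it is not.

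Thus $A_0$ is not Mengerian, and $G=G_0$ by minimality. All degrees are at least three, so $G$ is $K_4$ or the prism. In the prism, the value $\frac12$ on both triangles gives a fractional vertex of the optimal face. So $G=K_4$. Any further row would contain both edges of every perfect matching, and would be dominating. Hence $A\approx Q_6$.
\end{proof}

The packing property excludes $Q_6$ minors and, by Lehman's theorem, implies idealness \cite{CGM}. We obtain the conjecture of Conforti and Cornu\'ejols for our class.

\begin{corollary}
A matrix without a claw minor is Mengerian if and only if it has the packing property.
\end{corollary}

\section{Conclusions}
\label{sec:concl}

For matrices without a claw minor, we have characterized both idealness and the max-flow min-cut property by explicit lists of excluded minors. Circulants account for all obstructions to idealness in this class, except for the blockers of odd holes and four small matrices. Moreover, $Q_6$ is the only ideal matrix in the class that is minimal without the packing property. This agrees with the conjecture in \cite{CGM} that all such matrices have covering number two.

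The conjectures on packings remain open for general matrices. The proof of Lemma~\ref{lem:maj} uses only that the substitutes for the single column $j$ have at most two elements. Hence, for any ideal matrix and any positive reduced cost vector, a column of cost at least two is the centre of a claw minor. It would be interesting to know whether the majority argument extends to substitutes with three columns.

We have not studied the facets of the set covering polyhedron when $A$ is nonideal. For circular matrices they are governed by circulant minors \cite{BNTT,TT}. A natural next question is which facets the matrices of Theorem~\ref{th:mni} induce in the larger class considered here.

\end{document}
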